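# Concentration Inequalities for Conditional Value at Risk under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive finite-sample upper and lower confidence bounds on the *conditional value at risk* (CVaR) that require neither independence nor identical distributions. They use the same one-sided support assumptions as the i.i.d. bounds of Thomas & Learned-Miller (2019), and they hold at all sample sizes simultaneously. For bounded i.i.d. data with a unique value at risk, their distance from the sample CVaR is at most $(z_{\delta/2}\,\sigma+o_P(1))/\sqrt n$. Here $\delta$ is the error probability, $z_{\delta/2}$ is a normal quantile, and $\sigma^2$ is the asymptotic variance of the sample CVaR. This improves on the earlier bounds at every risk level and every confidence level. We also prove that no bound that is valid under arbitrary dependence has a smaller limiting constant at any such distribution.

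## 1. Introduction

When rare bad outcomes matter more than typical ones, a learning system is often judged by its CVaR, the average of the worst fraction $\alpha$ of its losses (Rockafellar & Uryasev, 2000). Few observations fall in this tail, so an estimate of CVaR is of limited use without a confidence bound.

Thomas & Learned-Miller (2019), improving on Brown (2007), obtained such bounds from the Dvoretzky–Kiefer–Wolfowitz (DKW) band around the empirical distribution function. Their bounds assume i.i.d. data, as do most later refinements. The losses of a deployed system are seldom i.i.d., because the system learns and its environment responds. For such data no DKW inequality holds, and the empirical distribution function need not even converge uniformly (Rakhlin et al., 2015).

In this paper we remove the i.i.d. assumption and also reduce the limiting width.

- Our inequalities hold for every joint distribution of the data, simultaneously for all $n$ and $\alpha$ (Theorems 3 and 4).
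- On bounded i.i.d. data with a unique value at risk, their width matches, to first order, the normal approximation at error probability $\delta/2$ (Theorem 5).
- The replacement of $\delta$ by $\delta/2$ is unavoidable (Theorem 6). It is therefore the exact first-order price of arbitrary dependence.

Our inequalities have two drawbacks. First, they involve tuning constants. These affect only the width, and we give a rule that sets them from the data. Second, they are not tighter than the earlier bounds on every sample. No valid bound can be, since the earlier bounds can fail with probability tending to one under dependence (Theorem 7).

Section 2 states the problem and Section 3 reviews earlier inequalities. Section 4 presents and proves ours. Sections 5 and 6 give analytic and numerical comparisons, Section 7 concludes, and Section 8 contains the remaining proofs.

## 2. Problem

For a distribution $P$ on $\mathbb R$ and $\alpha\in(0,1)$, let

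$$\mathrm{CVaR}_\alpha(P):=\inf_x\Big\{x+\tfrac1\alpha\mathbf E_{X\sim P}\big[(X-x)^+\big]\Big\}.$$

Let $X_1,X_2,\dots$ be real random variables adapted to a filtration $(\mathcal F_t)_{t\ge0}$, for example the one that they generate. Let $P_t$ be the conditional distribution of $X_t$ given $\mathcal F_{t-1}$. We seek upper and lower confidence bounds on

$$C_n:=\mathrm{CVaR}_\alpha\Big(\frac1n\sum_{t=1}^nP_t\Big).$$

This is the risk that was faced in a uniformly chosen round. For i.i.d. data with distribution $P$ and their own filtration, $C_n=\mathrm{CVaR}_\alpha(P)$, so the classical problem is a special case. In general $C_n$ is random. Averaged conditional targets of this kind are used by Howard et al. (2021) for means and by Mineiro & Howard (2023) for distribution functions.

Throughout, $k:=n\alpha$ and

$$T_n(x):=\sum_{t=1}^n\mathbf 1_{\{X_t>x\}},\qquad \mu_n(x):=\sum_{t=1}^nP_t\big((x,\infty)\big),\qquad D_n(x):=\mu_n(x)-T_n(x).$$

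We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z_p:=\Phi^{-1}(1-p)$.

A distribution on a bounded interval, with distribution function $F$, is *regular* if its value at risk is unique. This means that there is a $q$ with $F(x)<1-\alpha$ for $x<q$ and $F(x)>1-\alpha$ for $x>q$. Atoms are allowed. For a regular distribution we set

$$\sigma^2:=\alpha^{-2}\,\mathrm{Var}\big((X-q)^+\big).$$

## 3. Earlier Inequalities

Let $\delta\in(0,0.5]$ and $\varepsilon:=\sqrt{\ln(1/\delta)/(2n)}$. The main results of Thomas & Learned-Miller (2019), with their sums over order statistics written as integrals, are the following.

**Theorem 1.** *If the $X_t$ are i.i.d. and $X_t\le b$, then with probability at least $1-\delta$,*

$$C_n\le U_n^{\rm DKW}:=b-\frac1k\int_{-\infty}^b\big(k-n\varepsilon-T_n(x)\big)^+dx.$$

**Theorem 2.** *If the $X_t$ are i.i.d. and $X_t\ge a$, then with probability at least $1-\delta$,*

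$$C_n\ge L_n^{\rm DKW}:=a+\frac1k\int_a^\infty\min\big\{k,(T_n(x)-n\varepsilon)^+\big\}\,dx.$$

Several refinements are known for i.i.d. data. Local DKW inequalities (Maillard, 2021; Reeve, 2024) allow a smaller $\varepsilon$. Reeve's has leading term $\sqrt{2\nu\ln(1/\delta)/n}$, where $\nu:=\alpha(1-\alpha)$ for $\alpha\le1/2$ and $\nu:=1/4$ otherwise. Snell et al. (2023) use Berk–Jones bands, and Mhammedi et al. (2020) reduce the problem to bounding an expectation. Agrawal et al. (2021) give anytime-valid intervals based on KL projections, with a threshold of about $\ln(1/\delta)+3\ln n$.

Less is known beyond i.i.d. data. The inequality of Bretagnolle (1981) extends the DKW band to independent observations, and Lovas & Tukora (2026) treat CVaR under mixing conditions. Casgrain et al. (2024) test hypotheses that fix a conditional functional over time. Chen et al. (2026) study the related problem of controlling CVaR online in adversarial environments. The closest work to ours is that of Mineiro & Howard (2023), whose bands for the averaged conditional distribution function can be integrated to bound $C_n$. Those bands come from a union bound over thresholds, and their widths carry logarithmic factors.

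For the mean, finite-sample bounds with the limiting width of the normal approximation are known for i.i.d. data (Ming et al., 2026) and under a constant conditional mean (Martinez-Taboada & Ramdas, 2026). We know of no earlier result that identifies the optimal constant for CVaR under arbitrary dependence.

## 4. New Concentration Inequalities for CVaR

Fix $\delta\in(0,1)$. A *plan* consists of the following $\mathcal F_0$-measurable quantities:

- an interval $[a,b]$ with $a<b$;
- a point $y\in[a,b]$, which is a guess of the value at risk;
- a number $c\in[0,b-y]$, which is a guess of the mean of $Y_t:=(\min\{X_t,b\}-y)^+$;
- a number $v>0$, which is a guess of $n\,\mathrm{Var}(Y_t)$ at the sample size of interest;
- numbers $\eta\in(0,\delta/3)$, $s>0$ and $\omega>0$, with $\omega(b-y)<\pi/2$.

None of the guesses has to be correct. The sample CVaR of the data clipped to $[a,b]$ is

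$$\widehat C_n:=a+\frac1k\int_a^b\min\{k,T_n(x)\}\,dx.$$

Our confidence radius has a main term and a remainder. The main term is $\beta(V_n)$, where

$$V_n:=\frac2{\omega^2}\Big(\ln\frac1\eta-\sum_{t=1}^n\ln\cos\big(\omega(Y_t-c)\big)\Big),\qquad \beta(r):=z_{(\delta-3\eta)/2}\sqrt v+\frac{(r-v)^+}{\sqrt{8\eta v}}.$$

Since $-2\ln\cos x\approx x^2$ for small $x$, the statistic $V_n$ is an inflated sum of squares.

For the remainder, let $\gamma:=s/(1+s)$. Let $g_y(x):=(k-T_n(x))^+$ for $x\ge y$, and $g_y(x):=(T_n(x)-k)^+$ for $x<y$. Define

$$R_n(y):=\inf_{u\ge0}\left\{\int_a^b\Big(u+\frac s2T_n(x)-g_y(x)\Big)^+dx+\frac{2(b-a)}{\gamma\eta}\,e^{-\gamma u-1}\right\}.$$

The integral is a finite sum over the gaps between order statistics, and the expression in braces is convex in $u$. The radius is

$$W_n:=\frac1k\min\big\{\beta(V_n)+R_n(y),\ R_n(b)\big\}.$$

**Theorem 3.** *For any adapted sequence and any plan such that $X_t\le b$ almost surely for all $t$,*

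$$\Pr\big(C_n\le\widehat C_n+W_n\ \text{ for all } n\ge1,\ \alpha\in(0,1)\big)\ge1-\delta.$$

**Theorem 4.** *For any adapted sequence and any plan such that $X_t\ge a$ almost surely for all $t$,*

$$\Pr\big(C_n\ge\widehat C_n-W_n\ \text{ for all } n\ge1,\ \alpha\in(0,1)\big)\ge1-\delta.$$

Both proofs rest on three lemmas. In the lemmas we assume that $X_t\in[a,b]$, and we condition on the plan. We use Ville's (1939) inequality: a nonnegative supermartingale that starts at $A_0>0$ ever reaches $A_0/\eta$ with probability at most $\eta$.

The first lemma splits the error of the sample CVaR into a linear term and a remainder.

**Lemma 1.** *For every $y\in[a,b]$,*

$$\Big|k(C_n-\widehat C_n)-\int_y^bD_n(x)\,dx\Big|\le\int_a^b\big(|D_n(x)|-g_y(x)\big)^+dx.$$

*Proof.* Consider a distribution on $[a,b]$ with survival function $G$. For $x\in[a,b]$, the objective in the definition of CVaR equals $a+\alpha^{-1}\big(\int_a^x\alpha+\int_x^bG\big)$, and other values of $x$ do no better. Because $G$ is nonincreasing, the minimum is $a+\alpha^{-1}\int_a^b\min\{\alpha,G\}$. Hence

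$$k(C_n-\widehat C_n)=\int_a^b\big(\min\{k,\mu_n\}-\min\{k,T_n\}\big)\,dx.\tag{1}$$

For $x\ge y$, the integrand minus $D_n$ equals $(T_n-k)^+-(\mu_n-k)^+$. Its absolute value is at most $|D_n|$ if $T_n\ge k$, and is $(D_n-(k-T_n))^+$ otherwise.

For $x<y$, the integrand equals $(k-T_n)^+-(k-\mu_n)^+$. Its absolute value is at most $|D_n|$ if $T_n\le k$, and is $(-D_n-(T_n-k))^+$ otherwise. □

Under dependence, $\sup_x|D_n(x)|$ can be of order $n$. Lemma 1 involves only an integral over $x$, however, and an integral of supermartingales is a supermartingale. We apply this observation to the classical supermartingales for counts (see Freedman, 1973).

**Lemma 2.** *With probability at least $1-\eta$, for all $n$, all $\alpha$ and all $y\in[a,b]$,*

$$\int_a^b\big(|D_n(x)|-g_y(x)\big)^+dx\le R_n(y).$$

*Proof.* We have $(1\pm\gamma p)e^{\mp\gamma p}\le1$ for $p\in[0,1]$. So for each $x$, both of the processes $(1\pm\gamma)^{T_n(x)}e^{\mp\gamma\mu_n(x)}$ are nonnegative supermartingales. By Tonelli's theorem, so is

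$$A_n:=\int_a^b\Big((1+\gamma)^{T_n}e^{-\gamma\mu_n}+(1-\gamma)^{T_n}e^{\gamma\mu_n}\Big)dx.$$

With probability at least $1-\eta$, therefore, $A_n\le2(b-a)/\eta$ for all $n$.

Next, $\ln(1\pm\gamma)\ge\pm\gamma-\gamma^2/(2(1-\gamma))=\pm\gamma-\gamma s/2$. Thus the integrand of $A_n$ is at least $\exp\big(\gamma(|D_n|-sT_n/2)\big)$. Using $w^+\le e^{\gamma w-1}/\gamma$, we obtain for every $u$

$$\int_a^b\Big(|D_n|-u-\frac s2T_n\Big)^+dx\le\frac{e^{-\gamma u-1}}\gamma A_n\le\frac{2(b-a)}{\gamma\eta}e^{-\gamma u-1}.$$

The claim follows because $(|D_n|-g_y)^+\le(u+sT_n/2-g_y)^++(|D_n|-u-sT_n/2)^+$. □

It remains to control the linear term at the planned $y$. Writing $m_t:=\mathbf E[Y_t\mid\mathcal F_{t-1}]$, this term is the martingale

$$M_n:=\int_y^bD_n(x)\,dx=\sum_{t=1}^n(m_t-Y_t).$$

A Chernoff bound would give the constant $\sqrt{2\ln(1/\delta)}$. To obtain a normal quantile we use the Skorokhod embedding of a martingale in Brownian motion (Strassen, 1967), and show that $V_n$ bounds the elapsed Brownian time. Using a boundary that is flat up to a planned horizon follows O'Brien & Fleming (1979).

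**Lemma 3.** *With probability at least $1-\delta+\eta$, we have $M_n\le\beta(V_n)$ for all $n$. The same statement holds for $-M_n$.*

*Proof.* **Embedding.** The statement depends only on the joint law of the plan and the pairs $(m_t,Y_t)$, so we may construct these on a new probability space. Given the plan and $m_1,Y_1,\dots,Y_{t-1},m_t$, the variable $Y_t$ has mean $m_t$ and lies in $[0,b-y]$. Its conditional law is therefore a mixture of laws with mean $m_t$, each supported on at most two points of this interval (Kallenberg, 2002, Chapter 14).

Let $B$ be a standard Brownian motion independent of the plan, and let $\tau_0:=0$. In round $t$, use auxiliary randomness to draw $m_t$ from its conditional law, and then to draw the two points. Let $\tau_t$ be the first time $r\ge\tau_{t-1}$ at which

$$Z(r):=m_t+B(r)-B(\tau_{t-1})$$

hits one of these points, and set $Y_t:=Z(\tau_t)$. This gives the required joint law, and $M_n=-B(\tau_n)$.

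**Elapsed time.** During round $t$ we have $\omega|Z(r)-c|<\pi/2$. By Itô's formula, $e^{\omega^2(r-\tau_{t-1})/2}\cos(\omega(Z(r)-c))$, stopped at $\tau_t$, is a positive local martingale. Its initial value is at most one, so its terminal value has conditional expectation at most one. It follows that

$$e^{\omega^2\tau_n/2}\prod_{t=1}^n\cos\big(\omega(Y_t-c)\big)$$

is a nonnegative supermartingale that starts at one. By Ville's inequality, with probability at least $1-\eta$ we have $\tau_n\le V_n$ for all $n$.

**Boundary.** Let $z:=z_{(\delta-3\eta)/2}$ and $\kappa:=(8\eta)^{-1/2}$. By scaling, $B$ crosses $\beta$ with the same probability as it crosses $r\mapsto z+\kappa(r-1)^+$.

By the reflection principle, a crossing of the latter boundary by time 1 has probability $2\Phi(-z)=\delta-3\eta$. On the complementary event, $z-B(1)$ has sub-probability density

$$\phi(z-w)-\phi(z+w)\le2w\sup|\phi'|\le w/2,\qquad w>0.$$

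From distance $w$, a line of slope $\kappa$ is ever crossed with probability $e^{-2\kappa w}$. The total crossing probability is thus at most

$$\delta-3\eta+\int_0^\infty\frac w2e^{-2\kappa w}\,dw=\delta-3\eta+\frac1{8\kappa^2}=\delta-2\eta.$$

The same holds for $-B$. Since $\beta$ is nondecreasing, outside an event of probability at most $\delta-\eta$ we have $M_n=-B(\tau_n)\le\beta(\tau_n)\le\beta(V_n)$ for all $n$. Using $B$ in place of $-B$ gives the statement for $-M_n$. □

### 4.1. Proof of Theorem 3

Replace $X_t$ by $\max\{X_t,a\}$. This cannot decrease $C_n$, and it changes neither $\widehat C_n$ nor $W_n$. We may therefore assume that $X_t\in[a,b]$.

With probability at least $1-\delta$, the conclusion of Lemma 2 holds together with that of Lemma 3 for $M_n$. Neither underlying event depends on $\alpha$. Lemma 1 at the planned $y$ then gives

$$k(C_n-\widehat C_n)\le M_n+R_n(y)\le\beta(V_n)+R_n(y).$$

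Lemma 1 at the point $b$, where the linear term vanishes, gives $k(C_n-\widehat C_n)\le R_n(b)$. □

### 4.2. Proof of Theorem 4

Replace $X_t$ by $\min\{X_t,b\}$. This cannot increase $C_n$, and it changes neither $\widehat C_n$ nor $W_n$. Now use Lemma 3 for $-M_n$. Lemmas 1 and 2 are two-sided, so with probability at least $1-\delta$ the quantity $k(\widehat C_n-C_n)$ is bounded both by $\beta(V_n)+R_n(y)$ and by $R_n(b)$, for all $n$ and $\alpha$. □

## 5. Discussion

The term $R_n(b)$ protects against poor guesses. Fix $n$ and $\alpha$, let $\ell:=\ln(2/\eta)$ and $s:=\sqrt{2\ell/k}$, and suppose that $\ell\le2k$. Then $s\le2$, so $sT_n/2-(T_n-k)^+\le sk/2$. Choosing $u=(\ell-1)/\gamma$ shows that on every sample

$$W_n\le\frac{R_n(b)}k\le(b-a)\left(\sqrt{\frac{2\ln(2/\eta)}{n\alpha}}+\frac{\ln(2/\eta)}{n\alpha}\right).$$

So the radius scales with $1/\sqrt\alpha$ whatever the guesses are. The radii in Theorems 1 and 2 can scale with $1/\alpha$.

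Good guesses give much more, and they can be read from the first few observations. Rescale so that $[a,b]=[0,1]$, and fix $n$ and $\alpha$. Let $m:=\lceil\sqrt n\rceil$ and $h:=m^{-1/2}\ln m$, with $n\ge3$ large enough that $h<\min\{\alpha,1-\alpha\}$.

Let $y_-,y,y_+$ be the empirical quantiles of $X_1,\dots,X_m$ at levels $1-\alpha-h$, $1-\alpha$ and $1-\alpha+h$. Let $c$ and $\varsigma^2$ be the empirical mean and variance of $Y_1,\dots,Y_m$. Set

$$v:=n(\varsigma^2+h),\qquad\omega:=n^{-1/4},\qquad\eta:=\frac\delta6\max\Big\{y_+-y_-,\frac1n\Big\},\qquad s:=\sqrt{\frac{2\ln(2/\eta)}k}.$$

Compute $W_n$ from all $n$ observations with this plan, using $\delta(1-1/n)$ in place of $\delta$. Finally, let

$$W_n^*:=W_n+\frac1k\sqrt{\frac{m\ln(2n/\delta)}2}.$$

**Theorem 5.** *(i) For every adapted sequence in $[0,1]$, each of the inequalities $C_n\le\widehat C_n+W_n^*$ and $C_n\ge\widehat C_n-W_n^*$ holds with probability at least $1-\delta$.*

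*(ii) If the data are i.i.d. from a regular distribution, then*

$$\sqrt n\,W_n^*\le z_{\delta/2}\,\sigma+o_P(1).$$

*If $F$ has a positive derivative at $q$, the last term is $O_P(n^{-1/4}\ln^{3/2}n)$.*

*Proof.* See Section 8.1. □

To compare with Theorems 1 and 2, take i.i.d. data from a regular distribution, and let $b^*\le b$ be the top of its support. The difference $k(U_n^{\rm DKW}-\widehat C_n)$ is the integral over $[a,b]$ of $\min\{n\varepsilon,(k-T_n)^+\}$. After division by $n\varepsilon$, this integrand tends to one for $x>q$ and to zero for $x<q$. The corresponding integrand for the lower bound tends, almost everywhere, to the indicator of $(q,b^*)$. By dominated convergence, almost surely,

$$\sqrt n\,(U_n^{\rm DKW}-\widehat C_n)\to\frac{b-q}\alpha\sqrt{\frac{\ln(1/\delta)}2},\qquad\sqrt n\,(\widehat C_n-L_n^{\rm DKW})\to\frac{b^*-q}\alpha\sqrt{\frac{\ln(1/\delta)}2}.$$

Suppose that $\sigma>0$. The variable $(X-q)^+/(b^*-q)$ lies in $[0,1]$ and has mean at most $\alpha$, so $\alpha\sigma\le(b^*-q)\sqrt\nu$. The ratio of our limiting constant to either limit above is therefore at most

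$$2\sqrt\nu\cdot\frac{z_{\delta/2}}{\sqrt{2\ln(1/\delta)}}<2\sqrt\nu\le1.\tag{2}$$

The strict inequality holds because $2\Phi(-z)<e^{-z^2/2}$ for $z>0$. Reeve's local inequality gains exactly the factor $2\sqrt\nu$, so (2) also shows a strict improvement over that refinement. For $\alpha=\delta=0.05$, the left side of (2) is below $0.35$.

The normal approximation for i.i.d. data has the constant $z_\delta\sigma$. The next theorem shows that our larger constant cannot be reduced, even by a bound that is designed for one sample size and tailored to one distribution.

**Theorem 6.** *Let $U_n=U_n(X_1,\dots,X_n)$ satisfy $\Pr(C_n\le U_n)\ge1-\delta$ for every joint distribution on $[0,1]^n$, with the filtration generated by the data. Then for i.i.d. data from any regular distribution with $\sigma>0$, and any $0<z<z_{\delta/2}$,*

$$\limsup_{n\to\infty}\ \Pr\big(\sqrt n\,(U_n-\widehat C_n)\le z\sigma\big)\le1+\delta-2\Phi(-z)<1.$$

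*The same holds for lower bounds $L_n$, with $\widehat C_n-L_n$ in place of $U_n-\widehat C_n$.*

*Proof.* See Section 8.2. □

Lastly, Theorems 1 and 2 do not themselves extend to dependent data.

**Theorem 7.** *Fix $\alpha$ and $\delta$. There are joint distributions on $[0,1]^n$ under which $\Pr(C_n>U_n^{\rm DKW})\to1$, and others under which $\Pr(C_n<L_n^{\rm DKW})\to1$.*

*Proof.* See Section 8.3. □

The violations in these examples are very small in size. They nevertheless rule out any bound that is valid under dependence and at least as tight as Theorem 1 or 2 on every sample.

## 6. Numerical Comparisons

The table evaluates the limiting constants of Section 5 for the uniform distribution on $[0,1]$, for which $\sigma^2=\alpha/3-\alpha^2/4$. We take $\delta=0.05$. The entries come from the formulas and not from simulation.

| Method | Finite-sample validity | $\alpha=0.5$ | $\alpha=0.05$ | $\alpha=0.01$ |
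|---|---|---|---|---|
| Theorems 1 and 2 | i.i.d. data | 1.224 | 1.224 | 1.224 |
| Local DKW (Reeve, 2024) | i.i.d. data | 1.224 | 0.533 | 0.244 |
| **Theorem 5** | **any dependence** | **0.633** | **0.248** | **0.113** |
| Normal approximation | none | 0.531 | 0.208 | 0.095 |

Lower-order terms matter at moderate sample sizes. Consider $n=10{,}000$ evenly spaced points in $[0,1]$, with $\alpha=\delta=0.05$. Use the accurate plan $y=0.95$, $c=0.00125$, $v=0.48$, $\omega=19$, $\eta=0.003$, $s=0.161$, fixed in advance. Then $\beta(V_n)\approx1.42$ and $R_n(y)\approx1.32$, so $W_n\approx0.0055$.

On this sample the bounds of Theorems 1 and 2 lie about $0.0107$ and $0.0122$ from $\widehat C_n$. The local DKW upper bound, which requires i.i.d. data, lies about $0.005$ from it.

## 7. Conclusion and Future Work

We have given CVaR bounds that hold for arbitrarily dependent data, have smaller limiting width than the DKW-based bounds on i.i.d. data, and attain the best limiting constant that this generality allows. The proof controls the empirical distribution function in an integrated sense, which remains possible when uniform control is not.

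Two questions remain open. When the value at risk is not unique, our bounds are valid but we do not know the optimal constant. We also do not know the optimal order of the second term in Theorem 5.

## 8. Proofs of Theorems 5, 6 and 7

### 8.1. Proof of Theorem 5

**(i)** The plan is known at time zero in the filtration $\mathcal F'_t:=\mathcal F_{\max\{t,m\}}$. Theorems 3 and 4 therefore apply to the target $C'_n$ defined by this filtration, with error probability $\delta(1-1/n)$.

The change of filtration replaces $\mu_n$ by $\mu_n-D_m$. So by (1),

$$k|C_n-C'_n|\le J:=\int_0^1|D_m(x)|\,dx.$$

Hoeffding's lemma, applied conditionally in each round, gives $\mathbf Ee^{\theta|D_m(x)|}\le2e^{m\theta^2/8}$ for $\theta>0$. By Jensen's inequality the same bound holds for $\mathbf Ee^{\theta J}$. Hence $\Pr(J>w)\le2e^{-2w^2/m}$, which equals $\delta/n$ at $w=\sqrt{m\ln(2n/\delta)/2}$. A union bound proves (i).

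**(ii)** Let $\widehat F_j$ be the empirical distribution function of the first $j$ observations. By the DKW inequality (Massart, 1990), the uniform distances between $F$, $\widehat F_m$ and $\widehat F_n$ are $O_P(m^{-1/2})=o_P(h)$.

Let $d:=y_+-y_-$. With probability tending to one, $q\in[y_-,y_+]$. Regularity gives $d\to0$ in probability, and hence $\eta\to0$ in probability. Also,

$$\ell:=\ln(2/\eta)\le\min\big\{\ln(12n/\delta),\ \ln(12/(\delta d))\big\}.\tag{3}$$

*Main term.* The function $x\mapsto((x-y)^+-c)^2$ has total variation at most 2 on $[0,1]$. Its averages under $\widehat F_n$ and $\widehat F_m$ therefore differ by $O_P(m^{-1/2})$. Since $-2\ln\cos x=x^2+O(x^4)$ for $|x|\le1$,

$$V_n=n\varsigma^2+O_P(nm^{-1/2})+O(\sqrt n\ln n)=n\varsigma^2+o_P(nh).$$

So $V_n\le v$ with probability tending to one. Moreover, $\varsigma^2=\alpha^2\sigma^2+O_P(d+m^{-1/2})$. Hence

$$\beta(V_n)/\sqrt n=z_{\delta/2}\,\alpha\sigma+o_P(1).\tag{4}$$

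*Remainder.* Take $u=2\ell/\gamma$ in the definition of $R_n(y)$. Since $1/\gamma=1+1/s=O(\sqrt{n/\ell})$, we have $u+sT_n(x)/2=O(\sqrt{n\ell})$ uniformly in $x$. The exponential term is $O(\eta\sqrt n)$.

With probability tending to one, $g_y(x)\ge nh/2$ for all $x\notin[y_-,y_+]$. By (3), $\sqrt{n\ell}=o(nh)$, so the integrand then vanishes outside $[y_-,y_+]$. Therefore

$$R_n(y)/\sqrt n=O_P\big(d\sqrt\ell+\eta\big),\tag{5}$$

which is $o_P(1)$ by (3).

The additional term in $W_n^*$ contributes $O(n^{-1/4}\sqrt{\ln n})$ to $\sqrt n\,W_n^*$. Together with (4) and (5), this proves the first claim.

If $F'(q)>0$, then $\sigma>0$, and both $d$ and $\eta$ are $O_P(h)$. The error in (4) is then $O_P(h)$, and (5) is $O_P(h\sqrt{\ln n})$. Since $h=O(n^{-1/4}\ln n)$, the stated rate follows. □

### 8.2. Proof of Theorem 6

We construct a process that stops being random once its error is large, in a way that the data do not reveal.

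Let $(\xi_t)$ and $(\xi'_t)$ be independent i.i.d. sequences with distribution function $F$, and fix $z'>z$. Let

$$S_t:=\sum_{i=1}^t\Big(\mathbf E(\xi_i-q)^+-(\xi_i-q)^+\Big).$$

Let $H$ be the event that $S_t\ge z'\alpha\sigma\sqrt n$ for some $t\le n$. Let $\tau$ be the first such $t$, with $\tau:=n$ if there is none. By Donsker's theorem and the reflection principle, $\Pr(H)\to2\Phi(-z')$.

Set $X_t:=\xi_t$ for $t\le\tau$, and $X_t:=\xi'_t$ for $t>\tau$. The choice between $\xi_t$ and $\xi'_t$ depends only on the past, so $X_1,\dots,X_n$ are i.i.d. with distribution function $F$.

Now condition on the whole sequence $\xi'$. Under the resulting joint distribution, with the filtration generated by the data, $P_t$ has distribution function $F$ for $t\le\tau$ and is the point mass at $\xi'_t$ for $t>\tau$. Let $C_n$ and $D_n$ refer to these conditional distributions. The bound $U_n$ is valid for each value of $\xi'$, so averaging over $\xi'$ gives

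$$\Pr(C_n>U_n)\le\delta.\tag{6}$$

We have $D_n(x)=\sum_{t\le\tau}\big(1-F(x)-\mathbf 1_{\{\xi_t>x\}}\big)$. Thus $\int_q^1D_n\,dx=S_\tau$, and optional stopping gives $\mathbf ED_n(x)^2\le n/4$.

For $x\ne q$, regularity implies that $g_q(x)/n$ converges in probability to a positive constant. By the Cauchy–Schwarz inequality,

$$n^{-1/2}\,\mathbf E\big(|D_n(x)|-g_q(x)\big)^+\le\tfrac12\Pr\big(|D_n(x)|>g_q(x)\big)^{1/2}\to0.$$

Dominated convergence and Lemma 1 now give $k(C_n-\widehat C_n)=S_\tau+o_P(\sqrt n)$.

So, up to an event of vanishing probability, $H$ implies $\sqrt n(C_n-\widehat C_n)>z\sigma$. If also $\sqrt n(U_n-\widehat C_n)\le z\sigma$, then $C_n>U_n$. By (6),

$$\Pr(H)+\Pr\big(\sqrt n(U_n-\widehat C_n)\le z\sigma\big)-1\le\delta+o(1).$$

Let $n\to\infty$ and then $z'\downarrow z$. For lower bounds, define $H$ and $\tau$ using $-S_t$. □

### 8.3. Proof of Theorem 7

We adapt the standard binary search construction for threshold functions (see Rakhlin et al., 2015). Let $E_0:=0$. Let the increments $E_t-E_{t-1}$ be independent, and equal to $1$ or $3^{n-t+1}$ with probability $1/2$ each. Call round $t$ *short* if its increment is 1, and let $N_j$ be the number of short rounds among the first $j$.

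The increments after round $t$ sum to at most $(3^{n-t+1}-3)/2$. So in a short round, the value of $E_t$ that was not realized is at least $E_n+1$. In every round after $j$, both possible values are at least $E_j+1$. It follows that the sum of the $n$ conditional distributions of the $E_t$ gives $[E_j+1,\infty)$ a mass of at least

$$n-j+N_j/2.\tag{7}$$

*Upper bound.* Let $X_t:=1-n^{-E_t}$ and $j:=n+1-\lfloor k-n\varepsilon\rfloor$. For $x\in[X_j,1)$ we have $T_n(x)\le n-j\le k-n\varepsilon-1$. Hence

$$1-U_n^{\rm DKW}\ge n^{-E_j}/k>n^{-E_j-1}.$$

Since $j\ge n(1-\alpha)$ and $n\varepsilon=O(\sqrt n)$, the mass (7) exceeds $k$ with probability tending to one. In that case $1-C_n\le n^{-E_j-1}$, and so $C_n>U_n^{\rm DKW}$.

*Lower bound.* Let $X_t:=1-n^{E_t-3^{n+1}}$ and $j:=\lceil k+n\varepsilon\rceil$. For $x<X_j$ we have $T_n(x)\ge k+n\varepsilon$, so $L_n^{\rm DKW}\ge X_j$.

By (7), exponents of at most $E_j$ have total mass at most $j-N_j/2$. This is below $k-1$ with probability tending to one. The upper tail of mass $k$ then contains at least one unit of mass at distance at least $n(1-X_j)$ from 1. Thus $1-C_n\ge n(1-X_j)/k>1-X_j$, and so $C_n<L_n^{\rm DKW}$. □

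## References

Agrawal, S., Koolen, W. M., and Juneja, S. Optimal best-arm identification methods for tail-risk measures. In *Advances in Neural Information Processing Systems*, 2021.

Bretagnolle, J. Statistique de Kolmogorov–Smirnov pour un échantillon non équiréparti. *Colloques Internationaux du CNRS*, 307:39–44, 1981.

Brown, D. B. Large deviations bounds for estimating conditional value-at-risk. *Operations Research Letters*, 35(6):722–730, 2007.

Casgrain, P., Larsson, M., and Ziegel, J. Sequential testing for elicitable functionals via supermartingales. *Bernoulli*, 30(2), 2024.

Chen, C., Shen, J., Deng, Z., and Lei, L. Adversarially robust control of conditional value-at-risk via Rockafellar–Uryasev conformal inference. arXiv:2606.00320, 2026.

Freedman, D. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *The Annals of Probability*, 1(6):910–925, 1973.

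Howard, S. R., Ramdas, A., McAuliffe, J., and Sekhon, J. Time-uniform, nonparametric, nonasymptotic confidence sequences. *The Annals of Statistics*, 49(2):1055–1080, 2021.

Kallenberg, O. *Foundations of Modern Probability*. Springer, second edition, 2002.

Lovas, A. and Tukora, M. Robust nonparametric methods for α-mixing sequences via median-of-means. arXiv:2610.15974, 2026.

Maillard, O.-A. Local Dvoretzky–Kiefer–Wolfowitz confidence bands. *Mathematical Methods of Statistics*, 30(1):16–46, 2021.

Martinez-Taboada, D. and Ramdas, A. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694, 2026.

Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18(3):1269–1283, 1990.

Mhammedi, Z., Guedj, B., and Williamson, R. C. PAC-Bayesian bound for the conditional value at risk. In *Advances in Neural Information Processing Systems*, 2020.

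Mineiro, P. and Howard, S. R. Time-uniform confidence bands for the CDF under nonstationarity. In *Advances in Neural Information Processing Systems*, 2023.

Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.

O'Brien, P. C. and Fleming, T. R. A multiple testing procedure for clinical trials. *Biometrics*, 35(3):549–556, 1979.

Rakhlin, A., Sridharan, K., and Tewari, A. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161:111–153, 2015.

Reeve, H. W. J. A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651, 2024.

Rockafellar, R. T. and Uryasev, S. Optimization of conditional value-at-risk. *Journal of Risk*, 2:21–42, 2000.

Snell, J. C., Zollo, T. P., Deng, Z., Pitassi, T., and Zemel, R. Quantile risk control: A flexible framework for bounding the probability of high-loss predictions. In *International Conference on Learning Representations*, 2023.

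Strassen, V. Almost sure behavior of sums of independent random variables and martingales. In *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, 1967.

Thomas, P. S. and Learned-Miller, E. Concentration inequalities for conditional value at risk. In *Proceedings of the 36th International Conference on Machine Learning*, PMLR 97, 2019.

Ville, J. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
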